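# Metric Elicitation with the Fewest Slopes: Quadratics and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear performance metric can be elicited by measuring its slope (gradient direction) at a few centers with pairwise comparisons, and then solving for its coefficients. The known procedure uses $k+2$ centers for a quadratic in $k$ rates, and about $k^{d-1}$ centers in degree $d$. We determine how far these numbers can be lowered. For all $k,d\ge2$ and almost every metric, the exact answer is
$$\max\left\{k+1,\ \left\lceil \frac{\binom{k+d}{d}-2}{k-1}\right\rceil\right\}.$$
For fixed $d\ge3$ and large $k$, this saves a factor of $d!$. At most $k-2$ more random centers handle any given metric. Fixed centers that must serve all metrics cost a factor $\Theta(\min\{k,d\})$ more. For concave quadratics with $k\ge3$, the optimal number is $k+1$ with random centers, $k+2$ with deterministic adaptive centers, and $2k+1$ or $2k+2$ with fixed centers.

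## 1 Introduction

*At how many operating points must we consult a user before we know their performance metric?* Consider a physician choosing among diagnostic classifiers. Comparing small variations of one classifier reveals how the physician trades one kind of error against another at that point. If the metric is nonlinear, the trade-off changes from point to point, so the exercise must be repeated elsewhere.

Hiranandani, Mathur, Narasimhan and Koyejo [1] turned this idea into an elicitation procedure. They run linear elicitation around $k+2$ fixed centers and reconstruct a concave quadratic metric from the resulting slopes. They also sketch a recursion for degree $d$, which makes $(k+1)^{d-2}(k+2)$ calls to linear elicitation. They name the choice of a small set of centers as a main difficulty, but do not determine how small it can be.

A slope supplies $k-1$ equations, and a metric of degree $d$ has $\binom{k+d}{d}-2$ parameters up to shift and scale. The quotient is a lower bound on the number of centers, but it need not be attained. For quadratics it is too small by a factor of about two. We show that in every higher degree it is attained exactly.

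Our contributions are as follows.

- We find the exact number of slopes that identify almost every polynomial metric. For $d\ge3$, the resulting procedure also has a nearly optimal leading constant in its number of comparisons.
- We show that slightly more random centers suffice for each individual metric, however structured.
- We show that fixed centers are worse by an unbounded factor, and determine that factor up to constants.
- For quadratics we give exact or nearly exact answers in each model. No fixed placement of $k+2$ centers works, even for strictly concave metrics.

**Paper Organization.** Section 2 sets up the problem, Section 3 gives the procedure, and Section 4 states the guarantees. Related work and discussion follow. Proofs are in the appendices.

**Notations.** Throughout, $k,d\ge2$ and $e_j$ is the $j$-th standard basis vector. Let $V$ be the space of real polynomials of degree at most $d$ in $k$ variables, modulo constants. Put
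$$N=\dim V=\binom{k+d}{d}-1,\qquad M=\binom{k+d-1}{d-1},$$
$$\nu=\frac{N-1}{k-1},\qquad n^*=\max\{k+1,\lceil\nu\rceil\}.$$
Then $n^*=\max\{k+1,4\}$ for $d=2$, and $n^*=\lceil\nu\rceil$ for $d\ge3$. *Generic* means outside the zero set of some nonzero polynomial.

## 2 Background

### 2.1 Metric Elicitation: Problem Setup

As in [1], a classifier is represented by its vector $r\in[0,1]^k$ of predictive rates, and the feasible rates contain an open ball $\mathcal S$. A *metric* is a nonzero $\phi\in V$. Given $r,r'\in\mathcal S$, the oracle reports whether $\phi(r)>\phi(r')$. It may err when the two values differ by at most $\epsilon_\Omega$.

### 2.2 Slopes and Centers

**Definition 1 (Slope).** A center $z\in\mathcal S$ is *regular* for $\phi$ if $\nabla\phi(z)\ne0$. The *slope* of $\phi$ at $z$ is $\nabla\phi(z)/\|\nabla\phi(z)\|$ if $z$ is regular, and $0$ otherwise.

Some metrics cannot be recovered from any comparisons. For example, $r_1$ and $r_1-r_1^2/4$ order all rates alike. Statements about every metric therefore need a second notion of success.

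**Definition 2 (Identifying and resolving).** Two metrics are *parallel* if their gradients are linearly dependent everywhere. A finite set $Z$ of centers

- *identifies* $\phi$ if every metric with the same slopes on $Z$ is a positive multiple of $\phi$;
- *resolves* $\phi$ if every such metric is parallel to $\phi$;
- is *universal* for a class if any two members of the class with the same slopes on $Z$ are parallel.

The first two notions agree when some center is regular and $\phi$ is parallel only to its multiples. The latter holds for generic metrics, by Theorem 1. It also holds for every quadratic that is not a function of a single linear form (Lemma 5).

**Example 1.** The centers in [1] are $o$, $o-he_1$, and $o+he_j$ for $j\le k$. With $x=r-o$, consider
$$\phi_\beta=x_1-\beta x_1^2-\sum_{j\ge2}x_j^2,\qquad 0<\beta<\frac1{2h}.$$
These metrics are strictly concave, and all centers are regular, as [1] requires. The slope is $e_1$ at $o$ and $o\pm he_1$, and is proportional to $e_1-2he_j$ at $o+he_j$ for $j\ge2$. So even exact slopes do not determine $\beta$.

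## 3 Polynomial Metric Elicitation

The slopes of $\phi$ on $Z$ determine the linear space
$$K(\phi,Z)=\{\psi\in V:\ \nabla\psi(z)\in\mathbb R\,\nabla\phi(z)\text{ for all }z\in Z\}.$$
Every metric with the same slopes lies in this space. Conversely, if $\psi\in K(\phi,Z)$, then $\phi+t\psi$ has the same slopes as $\phi$ for small $t$. Hence regular centers identify $\phi$ exactly when $\dim K(\phi,Z)=1$.

The procedure below estimates the equations of this space. A *probe* at $z$ in direction $u$ compares $z+\tau u$ with $z-\tau u$.

> **Algorithm 1.** Input: centers $Z$, step $\tau$, tolerance $\epsilon$.
>
> 1. At each $z\in Z$, hold a knockout tournament among $\pm e_1,\dots,\pm e_k$, matching $v$ against $v'$ by probing $v-v'$. Let $v=\pm e_j$ be the winner.
> 2. For each $l\ne j$, bisect $\theta\in[-2,2]$ to precision $\epsilon$ by probing $e_l-\theta v$. Record the equation $\langle\nabla\psi(z),e_l-\theta v\rangle=0$.
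> 3. Return the least-squares solution $\psi$ with unit coefficient norm, signed so that $\langle\nabla\psi(z),v\rangle>0$ at the first center.

**Technical novelty.** The equations depend on the unknown metric, so they cannot be treated as generic interpolation conditions. We show that, for a generic metric, either they are independent or they force the unknown gradient magnitudes to share one scale. This reduces the problem to placing $n^*$ points that are not all critical for any nonconstant polynomial. Cubics are the delicate case, and we handle them by an explicit construction.

## 4 Guarantees

**Theorem 1 (Exact number of slopes).** No metric is identified by fewer than $n^*$ regular centers, however they are chosen. For a generic pair $(\phi,Z)$ with $|Z|=n^*$, the centers are regular and identify $\phi$.

For quartics in ten rates, $111$ centers suffice, where the recursion of [1] makes $1452$ calls. The saving carries over to comparisons.

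**Corollary 1.** Let $(\phi,Z)$ be generic with $|Z|=n^*$, and set $\tau=\epsilon^{1/2}+\epsilon_\Omega^{1/3}$. For small enough $\epsilon$ and $\epsilon_\Omega$, Algorithm 1 makes
$$n^*(k-1)\log_2(1/\epsilon)+O(n^*k)$$
comparisons and returns $\phi/\|\phi\|$ up to error $C_{\phi,Z}(\epsilon+\epsilon_\Omega^{2/3})$.

For $d\ge3$, the coefficient $n^*(k-1)$ is at most $N+k-3$. Any deterministic comparison algorithm with error $O(\epsilon)$ on a fixed set of metrics of positive measure needs a coefficient of at least $N-1$.

Structured metrics, such as low-rank fairness penalties, need not be generic. The next result covers them.

**Theorem 2 (Random centers).** Fix any metric. With probability one, it is resolved by $\lfloor\nu\rfloor+k-2$ independent uniform centers in $\mathcal S$. For $d=2$, the optimal number $n^*$ already suffices.

The randomness cannot be removed cheaply.

**Theorem 3 (Fixed centers).** The smallest universal set for $V$ has between $M$ and $4M$ centers.

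Since $M=d(N+1)/(k+d)$ and $n^*=\Theta(N/k)$, this size is $\Theta(\min\{k,d\})\cdot n^*$, with absolute constants.

**Theorem 4 (Quadratic metrics).** Let $d=2$.

(a) A deterministic strategy that chooses each center from the earlier slopes can resolve every metric with $k+2$ centers. With $k+1$ it cannot, even among concave metrics.

(b) The smallest universal set for strictly concave metrics has exactly $k+3$ centers.

(c) A universal set for concave metrics needs at least $2k+1$ centers. There is a set of $2k+2$ centers that is universal for all quadratics.

The lower bounds in Theorem 4 use only regular centers and metrics that are parallel only to their multiples. The class in (c) is the one studied in [1].

## 5 Related Work

Linear metric elicitation was developed in [2, 3] and extended to quadratics in [1]. The lower bound in [1] counts bits and does not address the placement of centers. Ge, Juba and Vorobeychik [4] learn utilities that are linear in known features. Scheinberg and Xiong [5] give nearly matching bounds on the comparisons needed to estimate one slope. We know of no improvement on the center counts of [1], and of no earlier lower bound for universal sets.

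The Alexander–Hirschowitz theorem [6, 7] settles interpolation from values together with gradients. Brambilla and Ottaviani [8] extend it to general partial first-order data. Slopes include no values, and their equations are tied to the unknown polynomial.

Several of our arguments adapt known ideas. Lemma 1 can be deduced from Lovász's formula for cutting subspaces by a generic hyperplane [9, 10], although we prove it directly. Our use of blocks of three variables for cubics follows [7]. Step 3 of Lemma 4 is a case of their Proposition 5.2, which we verify here without a computer. The exchange argument in Appendix B is the stationarity argument that Blomenhofer and Casarotti [11] trace to Ådlandsvik and Nenashev. We replace their group symmetry by a dimension bound. The upper bound in Theorem 3 is a hitting-set count in the manner of Heintz and Schnorr [12].

## 6 Discussion

The center count of [1] can be reduced by a factor approaching $d!$ in each degree $d\ge3$, and by exactly one for quadratics with $k\ge3$. If the centers stay fixed and must serve every concave quadratic, the count must instead nearly double.

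**Limitations.** The lower bounds on centers concern procedures that work from slopes. They do not restrict comparisons between distant classifiers. The constant in Corollary 1 depends on the metric and the centers, and we give no uniform bound on it.

**Future Work.** Three gaps remain: the additive $k-2$ in Theorem 2 for $d\ge3$, the factor four in Theorem 3, and one center in Theorem 4(c).

## A The Exact Number of Slopes (Proof of Theorem 1)

We use two facts in all the appendices. First, a matrix with polynomial entries attains its maximum rank generically, so one example proves a generic lower bound on rank. Second, invertible affine maps preserve concavity and the notions in Definition 2. We may therefore construct centers anywhere in $\mathbb R^k$ and shrink them into $\mathcal S$.

### A.1 Lower bound

Each regular center imposes at most $k-1$ equations. So $n<\nu$ centers leave $\dim K(\phi,Z)\ge N-n(k-1)>1$.

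If $1\le n\le k$, a nonconstant affine function $\ell$ vanishes on $Z$. The gradient of $\ell^2$ then vanishes on $Z$. Thus $\ell^2$ lies in $K(\phi,Z)$ and is not a multiple of $\phi$.

### A.2 From gradients to slopes

Call $Z$ *determining* if the only $\psi\in V$ whose gradient vanishes on $Z$ is $0$.

**Lemma 1.** If $n\ge\nu$ and some set of $n$ centers is determining, then $\dim K(\phi,Z)=1$ for generic $(\phi,Z)$ with $|Z|=n$.

*Proof.* Define $L_\phi:V\times\mathbb R^n\to(\mathbb R^k)^n$ by
$$L_\phi(\psi,\lambda)=\big(\nabla\psi(z_i)-\lambda_i\nabla\phi(z_i)\big)_{i\le n}.$$
For generic $(\phi,Z)$, the centers are regular and determining. Moreover, $L_\phi$ and each augmented map $(L_\phi,\lambda_i-\lambda_j)$ have their maximum ranks. Regularity gives $\ker L_\phi\cong K(\phi,Z)$.

Permuting the centers shows that all the augmented maps have the same maximum rank. Hence the identity $\lambda_i=\lambda_j$ holds on $\ker L_\phi$ either for every pair $i\ne j$ or for none.

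In the first case, each $(\psi,\lambda)$ in the kernel has $\nabla(\psi-\lambda_1\phi)=0$ on $Z$. So $\psi=\lambda_1\phi$.

In the second case, the kernel contains a pair $(\psi,\lambda)$ with all $\lambda_i$ distinct. Fix $\chi\in V$. The rank of $L_{\phi+t\chi}$ is constant for small $t$, so $(\psi,\lambda)$ extends to a smooth curve of kernel elements. Differentiating at $t=0$ gives
$$\big(\lambda_i\nabla\chi(z_i)\big)_i=L_\phi(\dot\psi,\dot\lambda)\in\operatorname{im}L_\phi.$$

Let $\Lambda$ multiply the $i$-th block of $(\mathbb R^k)^n$ by $\lambda_i$. The image of $L_\phi$ is spanned by vectors of the forms $(\nabla\chi(z_i))_i$ and $(\mu_i\nabla\phi(z_i))_i$, so it is invariant under $\Lambda$. Each block projection is a polynomial in $\Lambda$. The image therefore contains its projection on each block, and that projection is all of $\mathbb R^k$ because $V$ contains the linear functions. Thus $L_\phi$ is onto, and its kernel has dimension $N+n-nk\le1$. It contains $(\phi,\mathbf 1)$, so the dimension is $1$. ∎

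For $d=2$, any $k+1$ affinely independent centers are determining. For $d\ge3$, it remains to find a determining set with fewer than $\nu+1$ centers.

### A.3 Cubics

**Lemma 2.** Let $W\subseteq V$ be a subspace, let $Z,Y$ be finite sets, and write $\psi_d$ for the degree-$d$ part of $\psi$. Suppose that only $0\in W$ has both $\nabla\psi=0$ on $Z$ and $\nabla\psi_d=0$ on $Y$. Then, for large $t$, only $0\in W$ has $\nabla\psi=0$ on $Z\cup tY$.

*Proof.* We have $t^{1-d}\nabla\psi(ty)\to\nabla\psi_d(y)$, and injectivity of a linear map is an open condition. ∎

**Lemma 3.** For $k=d=3$, the origin and six generic centers are determining.

*Proof.* Apply Lemma 2 with $Y=\{e_1,e_2,e_3\}$ and $Z=\{0,e_1,e_3,e_1+e_2\}$. The conditions on $Y$ give $\psi_3=c\,r_1r_2r_3$. Let $H$ be the Hessian at $0$. The conditions on $Z$ remove the linear part and give $He_1=He_3=0$ and $He_2=-ce_3$. Symmetry of $H$ forces $c=0$, and then $H=0$. ∎

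**Lemma 4.** For $d=3$, there is a determining set with fewer than $\nu+1$ centers.

*Proof.* Write $k=a+3m$ with $a\in\{1,2,3\}$. Split $\mathbb R^k=A\oplus G_1\oplus\dots\oplus G_m$, where $\dim A=a$ and $\dim G_i=3$. Choose generically

- $3a$ centers in $A$;
- $a+5$ centers in each $A\oplus G_i$;
- three centers in each $A\oplus G_i\oplus G_j$ with $i<j$.

Their number is
$$\frac{k^2+7k+a(11-a)}6\le\frac{k^2+7k+24}{6}<\nu+1,$$
since $\nu=(k^2+7k+18)/6+2/(k-1)$.

Let $\nabla\psi$ vanish at all the centers, and normalize $\psi(0)=0$. Each step below asserts that a linear map is injective. So each may be checked at its own special placement of the centers.

*Step 1: $\psi$ vanishes on $A$ and on each $A\oplus G_i$.* Use coordinates $(u,y)$. Put $f=0$ if $a\le2$, and $f=u_1u_2-u_3^2$ if $a=3$. Place the $3a$ centers so that the polynomials of degree at most two on $A$ vanishing on them are the multiples of $f$. Three points on a line, six generic points in a plane, and nine generic points on the cone $f=0$ do this.

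Then $\nabla_u\psi(u,0)=f(u)b$ and $\nabla_y\psi(u,0)=f(u)v$ for constant vectors $b,v$. If $a=3$, symmetry of the Hessian $b\,\nabla f^T$ forces $b=0$. So $\psi$ vanishes on $A$, which finishes the proof if $m=0$. Otherwise,
$$\psi(u,y)=f(u)\langle v,y\rangle+\sum_l u_lQ_l(y)+R(y),$$
where the $Q_l$ are quadratic forms and $R$ has only terms of degrees two and three.

Place six centers at $(0,y^s)$ with $y^s$ generic. The $u$-derivatives give $Q_l(y^s)=0$, so $Q_l=0$. The $y$-derivatives and Lemma 3 give $R=0$. If $a=3$, a seventh center with $f(u)\ne0$ gives $v=0$.

*Step 2: $\psi$ vanishes on each $A\oplus G_i\oplus G_j$.* Use coordinates $(u,x,y)$. By Step 1, every monomial contains both an $x$-variable and a $y$-variable. Hence
$$\psi=\chi(x,y)+\sum_{l\le a}u_lT_l(x,y)$$
with $T_l$ bilinear. Place three centers at $(0,p^s,0)$, six at $(0,0,tq^s)$, and three at $(0,x^s,e_s)$. Here $p^s,q^s,x^s$ are generic and $t$ is large.

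We first show that these centers force $\chi=0$. By Lemma 2, we may replace the six distant centers by their limiting conditions. Those conditions remove all terms quadratic in $y$. So $\chi=\sum_jy_jf_j(x)$, with $\deg f_j\le2$ and $f_j(0)=0$.

The $y$-derivatives show that each $f_j$ vanishes at all the $p^s$ and $x^s$. The $x$-derivatives give $\nabla f_s(x^s)=0$. Thus $f_s(x^s+\cdot)$ is a quadratic form in three variables. It vanishes on the six generic vectors leading from $x^s$ to $0$, to the three $p$'s, and to the other two $x$'s. Hence $f_s=0$ for each $s$, and $\chi=0$.

The $u$-derivatives give $T_l(x^s,e_s)=0$ for $s=1,2,3$. There remain $a+2$ unused centers in $A\oplus G_i$ and $a-1$ in $A\oplus G_j$. For each $l\le\min\{a,2\}$, place two at generic points $(e_l,x,0)$. If $a=3$, place two at generic points $(e_3,0,y)$.

Each such pair forces $T_l=\alpha(x)\beta(y)$, where one of the two linear forms is prescribed and generic. The equations $T_l(x^s,e_s)=0$ make the other form vanish on a basis. So $T_l=0$.

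*Step 3: $\psi=0$.* Now $\psi$ is a sum of trilinear forms, one for each triple of blocks. Let $T(x,y,w)$ be one of them. Put $\mathbf1=(1,1,1)$, $v_j=\mathbf1-e_j$ and $\theta=(1,2,3)$. Place the nine centers belonging to the three pairs of blocks so that
$$T(e_i,e_i,\cdot)=0,\qquad T(\cdot,v_j,e_j)=0\qquad(i,j\le3),$$
$$T(\mathbf1,\cdot,\mathbf1)=T(\theta,\cdot,\mathbf1)=T(\mathbf1,\cdot,\theta)=0.$$

The first line gives $T(e_i,\cdot,e_j)=C_{ij}\,(e_i\times v_j)$ for some matrix $C$. Therefore $T(x,\cdot,w)=0$ exactly when $\sum_{ij}x_iC_{ij}w_j\,e_iv_j^T$ is symmetric.

Let $P$ be the invertible matrix with columns $v_j$, and let $\Theta=\operatorname{diag}\theta$. The second line says that $CP^T$, $\Theta CP^T$ and $C\Theta P^T$ are symmetric. The first two of these make $CP^T$ diagonal. The first and third make $P^{-1}C$ and $P^{-1}C\Theta$ symmetric, so $P^{-1}C=\operatorname{diag}\sigma$ for some $\sigma$. The off-diagonal entries of $CP^T=\sum_j\sigma_jv_jv_j^T$ are $\sigma_1,\sigma_2,\sigma_3$. Hence $\sigma=0$ and $T=0$. ∎

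### A.4 Higher degrees

Let $d\ge4$ and $h=\binom{k+d-1}{d}$. We use the following case of the Alexander–Hirschowitz theorem [7, Theorem 1.1].

> A form of degree $d\ge4$ in $k$ variables whose gradient vanishes at $w$ generic points is zero. Here $w=\lceil h/k\rceil$, except that $w=6,10,15$ for $(k,d)=(3,4),(4,4),(5,4)$.

This is a statement about generic rank, so it holds over $\mathbb R$.

We always have $w\le h/(k-1)$. In the exceptional cases, $h=15,35,70$. In the others, $h\ge\binom{k+3}4\ge(k-1)^2$, which gives $w\le(h+k-1)/k\le h/(k-1)$.

By Lemma 2, adding $w$ distant centers to a determining set for degree $d-1$ gives one for degree $d$. Meanwhile $\nu$ grows by $h/(k-1)$. By induction from Lemma 4, fewer than $\nu+1$ centers suffice for every $d\ge3$. Pad the set to size $n^*$ and apply Lemma 1. ∎

## B Random Centers (Proof of Theorem 2)

### B.1 General degree

For a subspace $U\subseteq V$, let $\rho(U)=\max_z\dim\{\nabla\psi(z):\psi\in U\}$. We claim that
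$$\dim U\le\binom{\rho(U)+d}{d}-1.\tag{1}$$
At a point attaining the maximum, choose $\rho(U)$ members of $U$ with independent gradients. Choose a flat of dimension $\rho(U)$ through that point on which they are local coordinates. By the constant rank theorem, every $\psi\in U$ is locally a function of these members. So if $\psi$ is constant on the flat, it is constant. Restriction to the flat is thus injective modulo constants, which proves (1).

Fix $\phi$ and write $K(Z)=K(\phi,Z)$. Draw an infinite sequence $Y$ of independent centers and one more center $z$. Almost surely all are regular, and all of the countably many ranks below take their generic values. If $\phi\in U$, the slope at a fresh center lowers $\dim U$ by $\rho(U)-1$.

For an $n$-subset $Z\subset Y$, put $c_n=\rho(K(Z))-1$. This depends only on $n$, is nonincreasing, and is at most $k-1$. If $c_n=0$, then $Z$ resolves $\phi$.

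Suppose $c_n=c_{n+1}=c>0$. For $|Z|=n$, adding a center to $Z$ does not change the space $\{\nabla\psi(z):\psi\in K(Z)\}$, since that space can only shrink and keeps its dimension. Exchanging centers one at a time shows that this space is the same for all $n$-subsets of $Y$. Hence $U=\sum_{|Z|=n}K(Z)$ has $\rho(U)=c+1$.

Finitely many summands already span $U$. Take $y_1,\dots,y_{n+2}\in Y$ that occur in none of them. For $0\le j\le n+1$, the space $U\cap K(y_1,\dots,y_j)$ contains $K(y_1,\dots,y_{n+1})$. Its $\rho$ is therefore at least $c+1$, and $y_{j+1}$ lowers its dimension by at least $c$. Since $\phi$ survives all these steps, (1) gives
$$n+2\le\frac{b_c-2}{c},\qquad b_c=\binom{c+1+d}{d}.$$

The right side is nondecreasing in $c$. Indeed, $b_{c+1}-b_c=db_c/(c+2)$, so we need $cd\,b_c/(c+2)\ge b_c-2$. This is clear when $cd\ge c+2$, and is an equality in the remaining case $(c,d)=(1,2)$. Comparing with $c=k-1$ gives $n+2\le\nu$.

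Thus, from $n=\lfloor\nu\rfloor-1$ onward, $c_n$ decreases strictly until it is zero. It is zero by $n=\lfloor\nu\rfloor+k-2$. ∎

### B.2 Quadratics

Let $d=2$, write $g_i=\nabla\phi(z_i)$, and suppose $\nabla\psi(z_i)=\lambda_ig_i$. A quadratic satisfies
$$2(\psi(y)-\psi(x))=\langle\nabla\psi(x)+\nabla\psi(y),y-x\rangle.$$
Summing around a triangle gives
$$\lambda_i\langle g_i,z_j-z_l\rangle+\lambda_j\langle g_j,z_l-z_i\rangle+\lambda_l\langle g_l,z_i-z_j\rangle=0.\tag{2}$$
Taking $\psi=\phi$ shows that the three coefficients sum to zero.

**Lemma 5.** If the gradients of a quadratic $\phi$ do not all lie on one line through the origin, then $K(\phi,Z)=\mathbb R\phi$ for generic $Z$ of size $\max\{k+1,4\}$. In particular, $\phi$ is parallel only to its multiples.

*Proof.* Choose $z_1,z_2$ with $g_1,g_2$ independent, and choose $v\perp g_2$ with $\langle g_1,v\rangle\ne0$. Let $z_3=z_1+tv$, with $t$ and $z_4$ generic. Apply (2) to three triples:

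- For $(1,2,3)$, the coefficient of $\lambda_2$ is zero and that of $\lambda_1$ is not. So $\lambda_3=\lambda_1$.
- For $(1,3,4)$, the coefficient of $\lambda_4$ is $-t\langle g_4,v\rangle\ne0$. So $\lambda_4=\lambda_1$.
- For $(1,4,2)$, the coefficient of $\lambda_2$ is nonzero. So $\lambda_2=\lambda_1$.

The system (2) thus has rank three on one quadruple, hence on generic quadruples. For generic $Z$, all the $\lambda_i$ therefore agree. The affine map $\nabla(\psi-\lambda_1\phi)$ vanishes at $k+1$ affinely independent points, so $\psi=\lambda_1\phi$. ∎

If instead the gradients of $\phi$ lie on one line, then $k+1$ affinely independent centers force all gradients of $\psi$ onto that line. So $\phi$ is resolved in either case. ∎

## C Fixed Centers (Proof of Theorem 3)

If $|Z|<M$, a nonconstant polynomial $f$ of degree at most $d-1$ vanishes on $Z$. Choose an affine function $b$ that is positive on $Z$ and has $df\wedge db\not\equiv0$. On $Z$ we have $\nabla(bf)=b\nabla f$, so $f$ and $bf$ have the same slopes. They are not parallel, since $df\wedge d(bf)=f\,df\wedge db\not\equiv0$.

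For the upper bound, each $2\times2$ minor of $(\nabla\phi,\nabla\psi)$ has the form $F=f_1f_2-f_3f_4$ with $\deg f_i\le d-1$. Let $n=4M$. Consider the tuples $(f_1,\dots,f_4,z_1,\dots,z_n)$ for which $F\not\equiv0$ but $F(z_i)=0$ for all $i$. They form a semialgebraic set of dimension at most $4M+n(k-1)=nk$.

Scaling all the $f_i$ together shows that the projection to the centers has fibers of dimension at least one. Its image therefore has dimension less than $nk$. For $Z$ outside this image, any minor that vanishes on $Z$ vanishes identically. Such a $Z$ is universal. ∎

## D Quadratic Metrics (Proof of Theorem 4)

In each lower bound below, Lemma 5 applies to $\phi$. So it suffices to find a metric in the class that has the same slopes and is not a multiple of $\phi$. Smaller sets of centers may be padded.

### D.1 Adaptive centers

*Upper bound.* Query any $z_1$. Complete it to affinely independent $z_1,\dots,z_{k+1}$, making the numbers $\langle g_1,z_i\rangle$ distinct if $g_1\ne0$. If the observed slopes lie on one line through the origin, then $\phi$ is resolved, as in B.2.

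Otherwise we choose one more center $y$. Let $\psi$ have gradient multipliers $\lambda_i$ and $\lambda_y$, chosen arbitrarily where $\nabla\phi=0$. Put $\mu_i=\lambda_i-\lambda_y$ and $\ell_{ij}(y)=\langle g_i,y-z_j\rangle$. Equation (2) becomes
$$\mu_i\ell_{ij}(y)=\mu_j\ell_{ji}(y).\tag{3}$$
Require $\ell_{ij}(y)\ne0$ whenever $g_i\ne0$. If some $g_j=0$, then (3) gives $\mu_i=0$ at every regular $z_i$.

If all $g_i\ne0$, take $j$ with $g_j$ independent of $g_1$, and any third index $l$. The polynomials $\ell_{1j}\ell_{jl}\ell_{l1}$ and $\ell_{j1}\ell_{lj}\ell_{1l}$ differ. Indeed, the hyperplane through $z_l$ with normal $g_1$ is a component of the zero set of the second only. Choose $y$ where their values differ. This condition can be checked from the slopes alone. Following (3) around the triangle gives $\mu_1=0$, and then all $\mu_i=0$.

In both cases $\nabla(\psi-\lambda_y\phi)$ vanishes at $z_1,\dots,z_{k+1}$, so $\psi=\lambda_y\phi$.

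*Lower bound.* Answer $e_1$ at the first $k-1$ centers, and let $z_k$ be the next center requested. Put $u=\langle e_1,r-z_1\rangle$. Choose an affine function $m$, with $\nabla m$ independent of $e_1$, as follows.

1. If possible, let $m$ vanish at $z_1,\dots,z_k$.
2. Otherwise $u$ vanishes at all these points. Let $m$ vanish at $z_1,\dots,z_{k-1}$.

The metric $\phi=u-(u^2+m^2)/4$ agrees with the answers given, and every point of $\mathcal S$ is regular for it. Finish the run using $\phi$.

The quadratics in $(u,m)$ form a five-dimensional subspace of $V$, on which each center imposes one equation. In case 1, the first $k$ equations concern only the affine function $\partial_m\psi(u,0)$, so they have rank at most two. In case 2, the first $k-1$ equations coincide. Either way, the $k+1$ centers impose at most three independent equations.

Some $\psi\notin\mathbb R\phi$ in this subspace therefore lies in $K(\phi,Z)$. For small $t\ne0$, the metric $\phi+t\psi$ is concave and has the same slopes. ∎

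### D.2 Fixed centers for strictly concave metrics

*Lower bound.* Let $|Z|=k+2$. We use $\phi=-\|r-c\|^2$ and $\phi-t\ell^2$, with $\ell$ affine and nonconstant, $t>0$ small, and $c\notin Z$. If $Z$ lies in a hyperplane, let $\ell$ vanish on it.

Otherwise $Z$ consists of the vertices of a simplex and one more point $v$. Some barycentric coordinate $\ell$ has $\ell(v)\ne1$. It vanishes at $k$ vertices and equals $1$ at the remaining vertex $u$. Choose affine coordinates in which $\ell=r_1$ and the line $uv$ is the first axis, and take $c$ on that axis. The gradient of $\ell^2$ vanishes at $k$ centers and is a multiple of $\nabla\phi$ at $u$ and $v$. So the two metrics have the same slopes.

*Upper bound.* Take $k+3$ centers on the moment curve $(t,t^2,\dots,t^k)$. A flat of dimension $e<k$ contains at most $e+1$ of them. Choose affine coordinates in which $\phi=-\|r\|^2/2$. Suppose $\psi\in K(\phi,Z)\setminus\mathbb R\phi$, and write $\nabla\psi=-(Br+b)$ with $B$ symmetric. Then
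$$(\lambda_iI-B)z_i=b\quad\text{for all }i.$$

Suppose first that an eigenvector of $B$, with eigenvalue $\beta$, is orthogonal to $b$. Let $E=\ker(B-\beta I)\cap b^\perp$ have dimension $e$. Then $1\le e<k$, because $e=k$ would give $\psi=\beta\phi$. Centers with $\lambda_i\ne\beta$ lie in $E^\perp$. If some $\lambda_i=\beta$, then $b$ is orthogonal to the whole eigenspace, and all such centers lie in one translate of $E$. This allows at most $(k-e+1)+(e+1)=k+2$ centers, a contradiction.

Otherwise, the eigenvalues $\beta_j$ are distinct and every coordinate $b_j$ in an eigenbasis is nonzero. All the centers then lie on the rational normal curve $\lambda\mapsto(b_j/(\lambda-\beta_j))_j$, which has $k$ points at infinity. Exactly one rational normal curve passes through $k+3$ points in general linear position in $\mathbb P^k$ [13, Theorem 1.18]. The moment curve is such a curve and has only one point at infinity, again a contradiction. ∎

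### D.3 Fixed centers for concave metrics

*Lower bound.* Any $2k$ centers lie on two nonparallel hyperplanes. To see this, suppose not. Then every split into two $k$-sets puts them on distinct parallel hyperplanes. So the indicator of every $k$-subset is the restriction of an affine function. These indicators span $\mathbb R^{2k}$, while affine functions have dimension $k+1<2k$, a contradiction.

Let the hyperplanes be $\ell=0$ and $m=0$. Take the concave metrics $\phi=\ell-m^2$ and $\psi=\phi-t\ell^2$, with $t>0$ small. Their gradients agree where $\ell=0$. Where $m=0$, they are $\nabla\ell$ and $(1-2t\ell)\nabla\ell$. So all the slopes agree.

*Upper bound.* Fix distinct $t_1,\dots,t_k$, and place $2k+1$ centers on the curve $\gamma(t)=(1/(t-t_j))_j$. No nonzero affine function vanishes on this curve. Let $\phi,\psi$ be nonparallel quadratics with dependent gradients at these centers. We show that their gradients can be dependent only on one of finitely many quadrics determined by $\gamma$. A last center chosen off these quadrics then makes the set universal.

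Along $\gamma$, each $2\times2$ minor of $(\nabla\phi,\nabla\psi)$ has a numerator of degree at most $2k$, so it vanishes identically. Hence
$$\nabla\psi(\gamma(t))=\lambda(t)\nabla\phi(\gamma(t))$$
for a nonconstant rational function $\lambda$. Changing the basis of $\operatorname{span}(\phi,\psi)$ rescales the minors and applies a Möbius map to $\lambda$. So we may assume that $\lambda(\infty)=0$ and that each $\lambda_j=\lambda(t_j)$ is finite.

Write $\nabla\phi=a+Ar$ and $\nabla\psi=b+Br$. Letting $t\to\infty$ gives $b=0$, and residues give $Be_j=\lambda_jAe_j$. Put $m_j(r)=\langle Ae_j,r\rangle$. Since $A$ and $B$ are symmetric,
$$\partial_j\phi=a_j+m_j,\qquad\partial_j\psi=\lambda_jm_j,\qquad m_j\circ\gamma=\frac{a_j\lambda}{\lambda_j-\lambda}.$$

If $a_j=0$, both partial derivatives vanish identically. If $a_j\ne0$, then $\lambda_j\ne0$, because $m_j\circ\gamma$ vanishes at infinity. In that case $u_j=m_j/a_j$ is a nonzero linear form determined by $\lambda$ and $\lambda_j$.

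A nonzero minor therefore has indices $i,j$ with $a_ia_j\lambda_i\lambda_j\ne0$ and $\delta=\lambda_j-\lambda_i\ne0$. It equals
$$a_ia_j(\delta u_iu_j+\lambda_ju_j-\lambda_iu_i)=\frac{a_ia_j\lambda_i\lambda_j}{\delta}(1-PQ),$$
where $P=1+\delta u_i/\lambda_j$ and $Q=1-\delta u_j/\lambda_i$ are nonconstant affine functions.

On the curve, $PQ=1$. So all zeros and poles of $P\circ\gamma$ are simple and lie in $\{t_1,\dots,t_k\}$, and its value at infinity is $1$. This leaves at most $3^k$ choices for $(P,Q)$, and hence for the quadric $PQ=1$. ∎

## E From Slopes to Comparisons (Proof of Corollary 1)

Constants here may depend on $\phi$ and $Z$. Let $g=\nabla\phi(z)$. For $\|u\|\le3$,
$$\phi(z+\tau u)-\phi(z-\tau u)=2\tau\langle g,u\rangle+O(\tau^3).$$
So a probe returns the sign of $\langle g,u\rangle$ unless $|\langle g,u\rangle|\le\delta$, where
$$\delta=O(\tau^2+\epsilon_\Omega/\tau)=O(\epsilon+\epsilon_\Omega^{2/3}).$$

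The tournament uses $2k-1$ probes, and its winner satisfies $\langle g,v\rangle\ge\|g\|_\infty-2k\delta$. For small $\delta$, each ratio $g_l/\langle g,v\rangle$ thus lies in $[-2,2]$. During bisection, the ratio stays within $\delta/\langle g,v\rangle$ of the current interval. It is therefore found to error $O(\epsilon+\delta)$ with $\lceil\log_2(4/\epsilon)\rceil$ probes.

With exact ratios, the recorded system has kernel $\mathbb R\phi$, by Theorem 1. There are finitely many choices of winners, so its least nonzero singular value is bounded below. The perturbed system maps $\phi/\|\phi\|$, and hence also its unit least-squares solution, to a vector of norm $O(\epsilon+\delta)$. That solution is therefore within $O(\epsilon+\delta)$ of $\pm\phi/\|\phi\|$, and the last step selects the correct sign.

Finally, $T$ comparisons allow at most $2^T$ outputs. Each output is $O(\epsilon)$-close to a set of unit metrics of measure $O(\epsilon^{N-1})$. Covering a fixed set of positive measure thus requires $T\ge(N-1)\log_2(1/\epsilon)-O(1)$. ∎
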